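# Orientation agents and the region of attraction of large solid formations under gradient control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Park, Anderson and Ahn stabilize the shape and orientation of a rigid formation by a gradient law in which only a few *orientation agents* know the global frame. Their result is local, and they suggest that more orientation edges may enlarge the region of attraction. We quantify this effect in the worst case over *solid* formations. This class contains all uniformly shaped meshes, however irregular, of a dilated Lipschitz polygon or polyhedron. The region is measured by the largest initial position error that all $n$ agents may have at once.

In the plane, two orientation agents give a radius independent of $n$. In space, three give a radius of order $n^{-1/6}$, and this exponent cannot be improved. If $n_o$ orientation agents form a connected graph and their gain may be chosen freely, the best guaranteed radius in space is $\max\{n^{-1/6},(n_o/n)^{1/4}\}$, up to a loss in the exponents that is arbitrarily small when the solidity constant is large. In the worst case, a size-independent radius in space requires a positive fraction of orientation agents, wherever they are placed. With a large gain, any positive fraction suffices.

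*Key words:* Formation control; formation orientation; region of attraction; rigidity theory.

## 1. Introduction

### 1.1 Background and motivation

The two standard formation controllers have opposite strengths (Oh et al., 2015).

- Displacement-based control converges globally, but every agent needs a compass.
- Distance-based gradient control (Krick et al., 2009) needs no compass. In general it converges only locally, and it leaves the orientation free.

Sun et al. (2016) combine them by adding displacement terms on a few *orientation edges*. Two agents with compasses in the plane, or three in space, then make the oriented target locally exponentially stable. In their Section 3.2 they raise, and leave open, the possibility that further orientation edges give a larger region of attraction.

The question matters for large teams. Suppose every agent is deployed within distance $\varepsilon$ of its assigned position. The potential can then be of order $n\varepsilon^2$, so the usual sublevel-set argument certifies convergence only for $\varepsilon$ of order $n^{-1/2}$. If this were the true tolerance, deployment would have to become ever more accurate as the team grows. We ask what the true tolerance is, and how many compasses make it independent of $n$.

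### 1.2 Related work

Local stability of distance-based control is well understood; see Theran et al. (2026) for a recent general treatment. Almost global results are known for special graphs (Chen et al., 2017) and for other controllers, for example with communication (Zhao et al., 2026). Giusti et al. (2023) estimate basins of lattice formations numerically. Cao and Xie (2026) treat formations as elastic bodies and prove local convergence in the rotation-invariant case. Scaling laws in $n$ are known for linear formation models (Hao et al., 2011; Bamieh et al., 2012), where a higher dimension helps. We know of no published sharp scaling law for the region of attraction of the nonlinear gradient law.

We prove three results for solid formations.

First, every admissible choice of orientation edges gives a radius at least $c$ in the plane and $cn^{-1/6}$ in space (Theorem 1). The reason is that at time $t$ an edge is affected mainly by a ball of radius $r=\sqrt t$. By then, that ball holds energy of order only $\varepsilon^2r^{d-2}$.

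Second, in space, a connected orientation graph with a large gain that passes within $\ell$ hops of every agent gives a radius of order $\ell^{-1/2}$, up to logarithms (Theorem 2).

Third, there are spatial formations that focus small errors from a ball of radius $\ell$ onto a few edges. The errors are amplified by almost $\ell^{1/2}$, and one agent is left permanently misplaced (Theorem 3). Corollary 1 combines the three results into the trade-off stated in the abstract.

Several tools come from partial differential equations. Exponentially weighted energies go back to Gaffney (1959), and the special role of dimension two is familiar from regularity theory (Nečas and Šverák, 1991). Lemma 3(i) is an elementary local version of the rigidity estimate of Friesecke et al. (2002). Lemma 4 uses a chaining argument as in Heinonen and Koskela (1998). The focusing mechanism is that of De Giorgi's (1968) unbounded solution of an elliptic system, adapted to static linear elasticity by Nečas and Štípl (1976). Here it has to be realized by a graph with unit gains, carried through the nonlinear dynamics, and turned into a permanent failure.

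### 1.3 Paper structure and notations

Section 2 defines the formations and the problem. Section 3 contains the main results, Section 4 gives examples, and Section 5 concludes. The lemmas are proved in the Appendix.

*Notations.* A *field* $f$ assigns a vector in $\mathbb R^d$, $d\in\{2,3\}$, to each agent or each edge. We write $\|f\|_a=(\sum_i|f_i|^a)^{1/a}$, $\|f\|=\|f\|_2$ and $\|f\|_\infty=\max_i|f_i|$. Scalar weights and $d\times d$ matrices act on each vector of a field. The positive constants $c,C$ may change from line to line.

## 2. Preliminaries and problem setup

### 2.1 Preliminary on graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n$ vertices. Denote its hop distance by $\operatorname{dist}$, its diameter by $N$, and its closed balls by $B(i,r)$. The mean of $f$ over a set $B$ is $f_B$. For an edge $k$ with tail $i$ and head $j$, put $D_kf=f_j-f_i$, and let $Df=(D_kf)_k$.

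### 2.2 Rigidity theory

Let $q$ be the target configuration and $z_k^*=D_kq$. The rigidity matrix at the target acts by $(Rf)_k=z_k^*\cdot D_kf$. To compare formations of different sizes we need a uniform version of infinitesimal rigidity.

**Definition 1.** The framework $(\mathcal G,q)$ is *$\Lambda$-solid* if the following hold.

**(S1)** All edge lengths lie in $[1/\Lambda,\Lambda]$. Each agent has $d$ incident edges whose vectors have determinant at least $1/\Lambda$ in absolute value.

**(S2)** For all $i$, all $1\le r\le N$ and all $f$, we have $r^d/\Lambda\le|B(i,r)|\le\Lambda r^d$ and
$$\sum_{j\in B(i,r)}|f_j-f_{B(i,r)}|^2\le\Lambda r^2\sum_{k\subset B(i,\Lambda r)}|D_kf|^2 .$$

**(S3)** For all $f$, the two Korn inequalities hold:
$$\min_{W=-W^T}\|D(f-Wq)\|^2\le\Lambda\|Rf\|^2,\qquad \|Df\|^2\le\Lambda\big(\|Rf\|^2+N^{-2}\|f\|^2\big).$$

By (S2), degrees are bounded and $n$ is comparable to $N^d$. No periodicity or genericity is assumed.

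**Lemma 1.** *Let $\Omega$ be a bounded connected Lipschitz polygon or polyhedron. Triangulate a dilate of $\Omega$ by simplices of diameter at most $a$ and volume at least $1/a$. The resulting framework is $\Lambda$-solid, with $\Lambda$ depending only on $\Omega$ and $a$.*

*The following operations preserve solidity, with a constant independent of $n$, provided (S1) still holds and degrees stay bounded:*

- *adding edges between agents a bounded number of hops apart;*
- *attaching new agents, each to old agents that are a bounded number of hops apart.*

### 2.3 Gradient-based formation controller and problem formulation

Choose orientation edges $\mathcal E_o\subset\mathcal E$. Their endpoints are the orientation agents, and together these form the graph $\mathcal G_o$. Let $\mathcal N_i$ and $\mathcal N_i^o$ be the neighbors of $i$ in $\mathcal G$ and $\mathcal G_o$. With $e_k=|D_kp|^2-|z_k^*|^2$, the closed loop is
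$$\dot p_i=\sum_{j\in\mathcal N_i}e_{ij}(p_j-p_i)+\kappa\sum_{j\in\mathcal N_i^o}\big((p_j-p_i)-(q_j-q_i)\big).\tag{1}$$
For $\kappa=1$ this is the controller of Sun et al. (2016). Put $u=p-q$. Then (1) is the gradient flow of
$$V=\sum_kV_k,\qquad V_k=\tfrac14e_k^2+\tfrac\kappa2\mathbf 1_{k\in\mathcal E_o}|D_ku|^2,\qquad e_k=2(Ru)_k+|D_ku|^2.$$
We write $V^{\rm s}=\frac14\|e\|^2$ for the shape part. The centroid is constant and $V$ is nonincreasing, so all solutions are bounded.

We call $\mathcal G_o$ *admissible* if it has an edge ($d=2$), or two edges with $|z_k^*\times z_l^*|\ge\Lambda^{-2}$ ($d=3$). By (S1), there is a connected admissible graph with $d$ agents through any given agent.

**Definition 2.** The *attraction radius* $\rho$ is the supremum of all $\varepsilon$ such that every solution of (1) with $\|u(0)\|_\infty\le\varepsilon$ converges to a translate of $q$.

The problem is to determine how $\rho$ depends on $n$ and $\mathcal G_o$.

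## 3. Main result

### 3.1 Properties of the formation control system

Throughout, $(\mathcal G,q)$ is $\Lambda$-solid. A *weight of scale $r$* is a positive function $\phi$ on $\mathcal V$ with $\phi_i\le e^{1/r}\phi_j$ for adjacent $i,j$. On an edge, $\phi$ takes its value at the tail. The basic example is $\phi=e^{-\operatorname{dist}(\cdot,i)/r}$, for which (S2) gives $\|\phi\|^2\le Cr^d$.

The first lemma localizes the energy balance. For system (1) itself, take $\mathcal X$ to be the whole space and $g=0$.

**Lemma 2.** *There are $\delta_0,c,C>0$, depending only on $\Lambda$ and $\kappa\ge0$, with the following property. Let $\phi$ be a weight of scale $r\in[1,N]$, and let $\mathcal X$ be a space of fields with $\phi^2\mathcal X\subset\mathcal X$. Suppose that $u(t)\in\mathcal X$, $\|Du(t)\|_\infty\le\delta_0$, and*
$$\langle\dot u+\nabla V(q+u)-g(t),f\rangle=0\quad\text{for all }f\in\mathcal X .$$
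*Put $M=\|\phi u\|^2$, $X=\|\phi Du\|^2$, $J=\sum_k\phi_k^2V_k$ and $K=\|\phi\dot u\|^2$. Then*
$$\dot M+cX\le Cr^{-2}M+2\|\phi g\|\sqrt M,\tag{2}$$
$$\dot J+\tfrac12K\le Cr^{-2}X+\|\phi g\|^2,\tag{3}$$
$$J\le CX,\qquad X\le C(J+r^{-2}M).\tag{4}$$
*If $g=0$, then at time $t_0+\tau$ with $0\le\tau\le r^2$,*
$$M+\tau X+\tau^2K+\int_0^\tau s^2\|\phi D\dot u(t_0+s)\|^2ds\le CM(t_0).\tag{5}$$

The second lemma handles states of small total energy. Define $\Delta(p)=\min_{Q\in SO(d)}\|D(p-Qq)\|$.

**Lemma 3.** *(i) There are $\delta_1,C>0$, depending only on $\Lambda$, such that $\Delta(p)\le\delta_1$ implies $\Delta(p)\le C\|e\|$.*

*(ii) Let $\mathcal G_o$ be admissible and $\kappa>0$. There are $\delta_2,C>0$, depending only on $\Lambda$ and $\kappa$, such that a solution with $\|Du(t_0)\|\le\delta_2$ converges exponentially to a translate of $q$. It satisfies $\|Du(t)\|_\infty\le C\|Du(t_0)\|$ for $t\ge t_0$.*

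### 3.2 Convergence analysis

**Theorem 1.** *Let $(\mathcal G,q)$ be $\Lambda$-solid, let $\mathcal G_o$ be admissible, and let $\kappa>0$. There are $c,C>0$, depending only on $\Lambda$ and $\kappa$, such that*
$$\rho\ge c\quad(d=2),\qquad\rho\ge c\,n^{-1/6}\quad(d=3).$$
*For initial errors within these bounds, convergence is exponential and*
$$\sup_{t\ge0}\|Du(t)\|_\infty\le C\,n^{(d-2)/(2d)}\|u(0)\|_\infty .$$

**Proof.** Let $\varepsilon=\|u(0)\|_\infty$. Consider a time $t\le N^2$ up to which $\|Du\|_\infty\le\delta_0$. Fix an agent $i$, and put $r=\max\{1,\sqrt t\}$ and $\phi=e^{-\operatorname{dist}(\cdot,i)/r}$. Then $M(0)\le C\varepsilon^2r^d$.

If $t\le1$, (5) gives $|u_i(t)|\le C\varepsilon$. If $t\ge1$, it gives, for each edge $k$ at $i$,
$$|D_ku(t)|^2\le CX(t)\le C\varepsilon^2r^{d-2}.$$
Hence $\|Du(t)\|_\infty\le C\varepsilon N^{(d-2)/2}$. If the right side is less than $\delta_0$, continuity extends this bound to all of $[0,N^2]$.

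Now apply (5) with $\phi=1$ and $r=N$. It gives
$$\|Du(N^2)\|^2\le C\varepsilon^2n/N^2\le C\varepsilon^2N^{d-2}.$$
When $\varepsilon N^{(d-2)/2}$ is small, Lemma 3(ii) completes the proof. ∎

**Remark 1.** The exponential rate may depend on $n$. In the plane, the tolerance and the peak edge error do not.

### 3.3 Controller design with more orientation agents

In space, the bound in Theorem 1 deteriorates because errors are collected from ever larger balls. A connected network of orientation edges stops this process at the scale of its mesh.

**Theorem 2.** *Let $(\mathcal G,q)$ be $\Lambda$-solid in $\mathbb R^3$. There is $c>0$, depending only on $\Lambda$, with the following property. Let $\mathcal G_o$ be connected and admissible. Suppose every agent is within $\ell$ hops of an orientation agent, where $\ell\ge2$ and $\ell\log\ell\le cN$. Then*
$$\rho\ge c\,\ell^{-1/2}(\log\ell)^{-5/2}$$
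*for all $\kappa\ge\kappa_0$, where $\kappa_0$ may depend on the framework and on $\mathcal G_o$.*

The proof uses a capacity estimate.

**Lemma 4.** *Let $d=3$. The following hold with $C$ depending only on $\Lambda$.*

*(i) $|f_i-f_j|\le C\|Df\|$ for all $f,i,j$.*

*(ii) Let $S$ be a connected set of agents, and let $f$ be constant on $S$. If $1\le r\le\frac12\operatorname{diam}S$ and $\phi=e^{-\operatorname{dist}(\cdot,S)/r}$, then*
$$|f_S|^2\|\phi\|^2\le C\big(\|\phi f\|^2+r^2\log^2(2r)\,\|\phi Df\|^2\big).$$

*(iii) Suppose in addition that $f_S=0$ and that every agent is within $\ell$ hops of $S$, where $2\le\ell\le\frac14\operatorname{diam}S$. Then $\|f\|\le C\ell\log\ell\,\|Df\|$.*

**Proof of Theorem 2.** Let $S$ be the set of orientation agents. Put $\lambda=\log\ell$ and $r_*=C_1\ell\lambda\ge2\ell$, with $C_1$ chosen below. For small $c$ we have $\operatorname{diam}S\ge N-2\ell\ge2r_*$.

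Let $\mathcal X$ be the space of fields that are constant on $S$. The orthogonal projection $P$ onto $\mathcal X$ averages over $S$. We first study the infinite-gain system
$$\dot u=-P\nabla V^{\rm s}(q+u),\qquad u(0)\in\mathcal X,\quad\|u(0)\|_\infty\le\varepsilon,\tag{6}$$
for as long as $\|Du\|_\infty\le\delta_0$. Lemma 2 applies to it with $\kappa=0$. Put $w=u-u_S$, which vanishes on $S$.

*Step 1: global decay.* Lemma 4(iii) and (S3) give $\|Dw\|^2\le C\|Rw\|^2$. Therefore, for small $\delta_0$,
$$\tfrac{d}{dt}\|u\|^2=-2\langle\nabla V^{\rm s},w\rangle\le-c\|Du\|^2.$$
The mean $u_{\mathcal V}$ is constant, and $\|u-u_{\mathcal V}\|\le\|w\|\le C\ell\lambda\|Du\|$. So $\|u\|^2\le n\varepsilon^2$, and $u-u_{\mathcal V}$ decays exponentially, uniformly in the initial state.

*Step 2: motion of the orientation agents.* Since $P$ does not increase the maximum norm, $\|u\|_\infty+|\dot u_S|\le C\varepsilon$ for $t\le1$. For $t\ge1$, set
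$$r=\min\{\sqrt t,r_*\},\qquad I=[t-r^2/2,\,t].$$
Apply (5) from $t_0=t-r^2$ with $\phi=e^{-\operatorname{dist}(\cdot,S)/r}$, which is constant on $S$. We have $M(t_0)\le C\varepsilon^2\|\phi\|^2$. Indeed, either $t_0=0$, or $\phi\ge1/e$ and Step 1 applies. Lemma 4(ii), applied to $\dot u$, now gives
$$\int_I|\dot u_S|^2\le C\varepsilon^2\lambda^2r^{-2},\qquad\int_I|\dot u_S|\le C\varepsilon\lambda.\tag{7}$$
Summing over dyadic intervals gives $\int_0^{r_*^2}|\dot u_S|\le C\varepsilon\lambda^2$.

*Step 3: edge errors.* Keep $t,r,I$, fix an agent $i$, and now let $\phi=e^{-\operatorname{dist}(\cdot,i)/r}$. Apply Lemma 2 to $w$, in the space of fields vanishing on $S$, with $g=-\dot u_S$ at every agent.

If $r=r_*$, Lemma 4(iii) applied to $\phi w$ gives $M\le CC_1^{-2}(r^2X+M)$. Fix $C_1$ so large that (2) then becomes
$$\dot M+cX+r^{-2}M\le2\|\phi g\|\sqrt M.$$
If $r<r_*$, use (2) as it stands on $[0,r^2]$. In both cases, Step 2 and Gronwall's inequality give $\sqrt M\le C\varepsilon\lambda^2\|\phi\|$ on $[0,t]$.

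Integrating (2) over $I$ gives $\int_IX\le C\varepsilon^2\lambda^4\|\phi\|^2$. By (4), $J\le C\varepsilon^2\lambda^4\|\phi\|^2r^{-2}$ at some time in $I$. By (3) and (7), the same bound holds at time $t$. Using (4) again,
$$X(t)\le C\varepsilon^2\lambda^4r\le C\varepsilon^2\lambda^5\ell.$$
Take $\varepsilon=c\ell^{-1/2}\lambda^{-5/2}$ with $c$ small. Then $\|Du\|_\infty$ stays below $\delta_0/2$, so Step 1 holds for all time.

*Step 4: finite gain.* For $\kappa=1$, the potential $V$ is strongly convex modulo translations on some set $\mathcal U=\{\|u-u_{\mathcal V}\|<\delta\}$ (see the proof of Lemma 3). The orientation term is convex, so $\mathcal U$ lies in the region of attraction for every $\kappa\ge1$. By Step 1, there is a time $t_2$ at which all solutions of (6) satisfy $\|u-u_{\mathcal V}\|\le\delta/2$.

The solutions $u^\kappa$ of (1) with $\|u^\kappa(0)\|_\infty\le\varepsilon$ are bounded on $[0,t_2]$ uniformly in $\kappa$, because
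$$\langle\nabla V,u\rangle\ge\tfrac12\sum_ke_k(e_k+|D_ku|^2)\ge-Cn.$$
Since $\mathcal G_o$ is connected, the kernel of the orientation term is $\mathcal X$. Variation of constants gives $u^\kappa-Pu^\kappa=O(e^{-c'\kappa t}+1/\kappa)$, with constants depending on the framework and on $\mathcal G_o$. By Gronwall's inequality, $Pu^\kappa$ converges as $\kappa\to\infty$ to the solution of (6) starting at $Pu^\kappa(0)$. The convergence is uniform on $[0,t_2]$ and in the initial state. Hence $u^\kappa(t_2)\in\mathcal U$ for all large $\kappa$. ∎

### 3.4 Error focusing in 3-D formations

We now show that the loss in dimension three really occurs.

**Theorem 3.** *For every $\theta>0$ there are $\Lambda$ and $\ell_0$ with the following property. For all integers $\ell\ge\ell_0$ and $m\ge1$, there is a $\Lambda$-solid framework in $\mathbb R^3$ with at most $(5m\ell)^3$ agents. It contains $m^3$ groups of agents, pairwise at least $\ell/\Lambda$ hops apart.*

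*Let $\mathcal G_o$ and $\kappa>0$ be arbitrary, and suppose that some group contains no orientation agent. Then some solution of (1) with*
$$\|u(0)\|_\infty\le\ell^{-1/2+\theta}$$
*does not converge to any rotated and translated copy of $q$.*

The construction has two parts: a lattice that focuses errors, and a bistable agent that records them.

Put $\xi_\sigma=(1,\sigma,0)$ for $\sigma=\pm1$, and let $m_0\ge2$ be an integer. The *base edges* of $\mathbb Z^3$ join points whose difference lies in $\{-1,0,1\}^3$ or equals $\pm m_0\xi_\sigma$ or $\pm(m_0+1)\xi_\sigma$. A *square* has a center $x_*\in\mathbb Z^3+(\frac12,\frac12,0)$ and corners $x_*\pm\frac12\xi_\sigma$. The *elongation* of its diagonal $\sigma$ under a field $f$ is
$$E_\sigma(f)=\xi_\sigma\cdot\big(f(x_*+\tfrac12\xi_\sigma)-f(x_*-\tfrac12\xi_\sigma)\big).$$
For a graph on $\mathbb Z^3$, let $L=2R^TR$ be the Hessian of the shape potential. Define
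$$\|f\|_{-1}=\sup\{\langle f,f'\rangle: f'\text{ finitely supported},\ \|Df'\|\le1\}.$$
For a path of fields on $[0,t_1]$, write $[f]=\|f(0)\|_{-1}+\int_0^{t_1}\|\dot f\|_{-1}dt$.

**Lemma 5.** *Given $m_0$ and $\eta_0>0$, there are $\eta\in(0,\eta_0]$, $\mu\in[\frac13,\frac25]$, a graph $\Gamma$ on $\mathbb Z^3$ and a square with the following properties. The graph has bounded edge lengths and contains the base edges.*

*For each $\nu>0$ and each sufficiently large power of two $T$, there is a smooth path of fields $v(t)$, $0\le t\le t_1:=T^{1+\eta}$, supported in $|x|\le\frac12T^{1/2+\eta}$, such that:*

*(a) $\|v(0)\|_\infty\le CT^{-1/4+\eta/2}$, $\|v(t)\|_\infty\le C$, and $\|Dv(0)\|_4+\int\|D\dot v\|_4\,dt\le C$.*

*(b) As $T\to\infty$, $\|Dv(t_1)\|\to0$, and $\int|\dot v(x)|^2dt\to0$ at each corner $x$.*

*(c) $[\dot v+Lv]\le\nu$.*

*(d) $|E_\sigma(v(t))-2b(t)(\mu+\sigma)|\le\frac1{100}$ for a function $b$ with $0\le b\le40$, and $b\ge20$ on an interval of length $cT$.*

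*(e) $\int|\dot v(x)-\dot v(x')|\,dt\le250$ for any two corners $x,x'$.*

*Here $c$ and $C$ do not depend on $T$.*

Thus $v$ almost solves the linearized system and starts uniformly small. It nevertheless distorts the square by a fixed amount before fading away.

**Proof of Theorem 3.** We choose constants in this order: an absolute integer $m_0$; the data of Lemma 5 with $\eta_0=\theta/3$; the tolerance $\nu$; a small height $h$; and $\ell_0$. Constants in $O(\cdot)$ may depend on the choices that precede $h$. The symbol $o(1)$ refers to $\ell\to\infty$. All estimates are uniform in $m$, $\mathcal G_o$ and $\kappa$.

*Step 1: the formation.* Place *lattice agents* at the integer points of $[0,4m\ell]^3$, joined by the base edges. Divide this cube into $m^3$ cubes of side $4\ell$. In each, with its center as origin, do the following.

1. Add the edges of $\Gamma$ with both ends in the ball $|x|\le\ell$.
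2. Shift the target positions of the two corners on diagonal $\sigma$ of the square by $(0,0,-\sigma h/4)$.
3. Add a *latch agent* at $x_*+(0,0,h)$, joined to the four corners.

The agents in each ball form a group. For small $h$, the lattice agents carry a uniformly shaped triangulation of the cube. By Lemma 1 they form a solid framework whose constant depends only on $\Gamma$. With the latches included, the constant also depends on $h$, but not on $\ell$ or $m$.

In the rest of the proof, $D$ and $R$ refer to edges between lattice agents. Write $V=V^{\rm lat}+V^{\rm r}$, where $V^{\rm lat}$ is the shape potential of those edges. The remainder $V^{\rm r}\ge0$ contains the latch edges and the orientation term.

If $x$ and $x+\xi_\sigma$ are the ends of a diagonal, both are joined to $x+(m_0+1)\xi_\sigma$. Comparing these two edges gives
$$|E_\sigma(f)|\le\frac2{m_0}\|Rf\|+O(h)\|Df\|.\tag{8}$$

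Fix a group without orientation agents. Choose a power of two $T$ with $T^{1/2+\eta}\le\ell<(2T)^{1/2+\eta}$. Define $\bar u=h^2v$ on the lattice agents of this group. On its latch, let $\bar u$ equal its value at one corner, and set $\bar u=0$ elsewhere. Start (1) at $u(0)=\bar u(0)$. By (a), for large $\ell$,
$$\|u(0)\|_\infty=O(\ell^{-1/2+2\eta})\le\ell^{-1/2+\theta}.$$

*Step 2: the solution follows $\bar u$.* Put $y=u-\bar u$, and let $\varrho=\dot{\bar u}+\nabla V^{\rm lat}(q+\bar u)$ on the lattice agents. This residual differs from $h^2(\dot v+Lv)$ by $D^T$ applied to two kinds of terms. The first are quadratic and cubic in $D\bar u$. The second are $O(h)D\bar u$, on the boundedly many edges at the shifted corners. By (a) and (c),
$$[\varrho]\le h^2(\nu+O(h)).$$

Define
$$\mathcal B=V^{\rm lat}(q+\bar u+y)-V^{\rm lat}(q+\bar u)-\langle\nabla V^{\rm lat}(q+\bar u),y\rangle,$$
$$\mathcal W(t,y)=\mathcal B+V^{\rm r}(q+\bar u+y)+\langle\varrho,y\rangle.$$
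Then $\dot y=-\nabla_y\mathcal W$, apart from an extra term $-\dot{\bar u}$ at the latch. By (a), $\mathcal W=o(1)$ at time zero. By (b), the extra term is $o(1)$ in $L^2(0,t_1)$. Hence
$$\mathcal W+\tfrac12\int_0^t\|\dot y\|^2\le\int_0^t\partial_t\mathcal W+o(1).\tag{9}$$

Let $Z(t)^2$ be the supremum over $[0,t]$ of $\|Ry\|^2+V^{\rm r}+\frac12\int\|\dot y\|^2$. Since $y(0)=0$ and $2t_1\le\ell^2$, we have $\|y\|\le\ell Z$. Then (S3) gives $\|Dy\|\le C_\Gamma Z$, where $C_\Gamma$ denotes constants depending only on $\Gamma$.

Take a cutoff of slope $O(1/\ell)$ that equals one on $|x|\le\frac34\ell$ and vanishes for $|x|\ge\frac78\ell$. Multiplying $y$ by it shows that
$$|\langle\varrho,y\rangle|\le C_\Gamma\|\varrho\|_{-1}Z,$$
and likewise for $\dot\varrho$. While $Z\le1$, Taylor's formula gives
$$\mathcal B=\|Ry\|^2+O(h^2+Z)Z^2,\qquad|\partial_t\mathcal B|=O(\|D\dot{\bar u}\|_\infty)Z^2.$$
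In $V^{\rm r}$, only the four edges of our latch depend explicitly on time. By (e), $\int|\partial_tV^{\rm r}|\le C_0h^2Z$ with an *absolute* constant $C_0$. Substituting in (9),
$$Z^2\le\big(C_0+C_\Gamma\nu+O(h)\big)h^2Z+O(h^2+Z)Z^2+o(1).$$
Choose $\nu=1/C_\Gamma$, then $h$ small, then $\ell$ large. Since $Z(0)=o(1)$, continuity gives $Z\le C_0'h^2$ on $[0,t_1]$. The constant $C_0'=2(C_0+2)$ is again absolute.

Some lattice agent has $|y_i|\le Z$, because $\|y\|\le\ell Z$ and there are more than $\ell^3$ of them. So Lemma 4(i) gives $y_i=O(h^2)$ at every lattice agent.

*Step 3: later times.* By (b), $\|Du(t_1)\|=O(h^2)$ and $V(t_1)\le4C_0'^2h^4$. Since $V$ is nonincreasing, Lemma 3(i) and continuity apply to the lattice agents for all $t\ge t_1$. They provide a rotation $Q$ such that $w=Q^Tp-q$ satisfies $\|Dw\|=O(h^2)$. Consequently
$$\|Rw\|\le\sqrt V+O(h^4)\le3C_0'h^2.$$
By Lemma 4(i), $w$ is within $O(h^2)$ of a constant on the lattice agents.

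Fix $m_0\ge1200C_0'$. This is not circular, since $C_0'$ does not depend on $m_0$. Put $b=0$ for $t>t_1$. Combining Steps 2 and 3 with (8) and (d), the following hold for **all** $t\ge0$.

- **(I)** The lattice agents are within $O(h^2)$ of a rotated and translated copy of their targets.
- **(II)** The four latch edges have $e_k=O(h^2)$.
- **(III)** The squared length error of diagonal $\sigma$ is $4h^2(b(\mu+\sigma)+\epsilon_\sigma)$, with $|\epsilon_\sigma|\le\frac1{100}$.

*Step 4: a slowly moving frame.* Let $\bar p,\bar q$ be the centroids of the lattice agents. Let $\hat Q$ be the orthogonal polar factor of $\sum_i(p_i-\bar p)(q_i-\bar q)^T$, summed over those agents. At the target, this matrix has singular values comparable to $n(m\ell)^2$. By (I), $\hat Q$ differs from the rotation in (I) by $O(h^2/(m\ell))$. Its derivative is $O(\|\dot p\|/(\sqrt n\,m\ell))$.

Use the coordinates $\hat Q^T(p_i-\bar p)+\bar q$. In them, every lattice agent is within $O(h^2)$ of its target. The motion of the frame adds to the latch velocity a term of size $\omega=O(\|\dot p\|/\sqrt n)$. Moreover,
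$$\int_0^\infty\|\dot p\|^2dt\le V(0)=O(\ell^3\|u(0)\|_\infty^2)=o(n).$$
Therefore $\int_0^\infty\omega^2dt=o(1)$.

*Step 5: the latch flips and stays flipped.* Write the latch position in this frame as $x_*+(a,h\zeta)$, with $a\in\mathbb R^2$. The target has $\zeta=1$.

Subtracting the errors of the latch edges to opposite corners, (II) gives $a=O(h^2)$. Adding them gives $\zeta=O(1)$. By (III), the sum of the two errors along diagonal $\sigma$ is then
$$2h^2\Big(\zeta^2-1+\tfrac\sigma2(\zeta-1)+b(\mu+\sigma)+\epsilon_\sigma\Big)+O(h^3).$$
The latch is at height $h(\zeta+\sigma/4)+O(h^2)$ above these two corners. The vertical component of (1) therefore reads
$$\dot\zeta\le-4h^2\Big(F(\zeta,b)-\tfrac1{100}\big(|\zeta|+\tfrac14\big)-O(h)\Big)+\frac\omega h,$$
where
$$F(\zeta,b)=(\zeta-1)\big(\zeta^2+\zeta+\tfrac18\big)+b\big(\mu\zeta+\tfrac14\big).\tag{10}$$

For $\zeta\ge-\frac12$, the cubic in (10) is at least $-\frac12$, and $\mu\zeta+\frac14\ge\frac1{20}+\frac13(\zeta+\frac12)$. On $[-\frac12,-\frac25]$ the cubic is at least $0.16$. Since $\omega/h\le h^2/4+\omega^2/h^4$, for small $h$ we obtain
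$$\dot\zeta\le-\frac{h^2}4+\frac{\omega^2}{h^4}\tag{11}$$
in each of two situations:

- $\zeta\ge-\frac12$ and $b\ge20$;
- $\zeta\in[-\frac12,-\frac25]$, whatever the value of $b\ge0$.

We have $b\ge20$ for a time $cT$, while $\zeta$ is bounded and $\int\omega^2=o(1)$. So for large $\ell$, the first case forces $\zeta\le-\frac12$ at some time. By the second case, a later passage from $-\frac12$ to $-\frac25$ would need $h^{-4}\int\omega^2\ge\frac1{10}$, which is false for large $\ell$. Thus $\zeta<-\frac25$ from then on. Convergence to a rotated and translated copy of $q$ would require $\zeta\to1$. ∎

**Remark 2.** The set $\mathcal E_o$ may be empty in Theorem 3. The same failure therefore occurs for the classical law of Krick et al. (2009).

### 3.5 The required number of orientation agents

Fix $\Lambda$ and let $d=3$. Define the *guaranteed radius*
$$\rho_{\rm all}(n,n_o)=\inf_{(\mathcal G,q)}\ \sup_{\mathcal G_o,\ \kappa>0}\rho .$$
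The infimum is over $\Lambda$-solid frameworks with at most $n$ agents. The supremum is over admissible graphs with at most $n_o$ orientation agents. Define $\rho_{\rm conn}$ in the same way with $\mathcal G_o$ connected, as it is in the design of Sun et al. (2016).

**Corollary 1.** *For every $\theta\in(0,1)$ and every sufficiently large $\Lambda$, there are $c,C>0$ with the following property. Let $3\le n_o\le cn$, and put*
$$x=\max\{n^{-1/6},\,(n_o/n)^{1/4}\}.$$
*Then*
$$c\,x\,\big(\log\tfrac1x\big)^{-5/2}\le\rho_{\rm conn}\le C\,x^{1-\theta},\qquad \rho_{\rm conn}\le\rho_{\rm all}\le C\,(n_o/n)^{(1-\theta)/6}.$$
*In particular, as $n\to\infty$, each guaranteed radius stays bounded away from zero if and only if $n_o/n$ does.*

**Proof.** *Lower bound.* If $x=n^{-1/6}$, use Theorem 1 with three orientation agents and $\kappa=1$. Otherwise put $\ell=\lceil C'x^{-2}\rceil$, with $C'$ large. If $\ell\log\ell>cN$, Theorem 1 already gives $\rho\ge c(\ell\log\ell)^{-1/2}$.

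In the remaining case, choose a maximal set of agents pairwise more than $\ell$ hops apart. By (S2) it has at most $Cn/\ell^3$ members. Joining members at distance at most $2\ell+1$ gives a connected graph. Realize a spanning tree of this graph by shortest paths, and add two edges at one of its agents for admissibility. This uses at most $Cn/\ell^2+2\le n_o$ agents, and Theorem 2 applies.

*Upper bounds.* Use Theorem 3 with $\theta/2$, with $\ell\le n^{1/3}/10$ and with $m=\lfloor n^{1/3}/(5\ell)\rfloor\ge2$. There are at least $n/(10\ell)^3$ groups. For $\ell=\lfloor c'(n/n_o)^{1/3}\rfloor$ with $c'$ small, this exceeds $n_o$, so some group is missed. This proves the bound on $\rho_{\rm all}$.

A connected set that meets every group has at least $\ell/(3\Lambda)$ agents within $\ell/(3\Lambda)$ hops of each group. These neighborhoods are disjoint, so the set has at least $cn/\ell^2$ agents. For $\ell=\lfloor c'x^{-2}\rfloor$ this exceeds $n_o$, which proves the bound on $\rho_{\rm conn}$. In both cases $\ell\ge\ell_0$, because $3\le n_o\le cn$. ∎

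## 4. Illustrative examples

Consider first a uniformly shaped triangular mesh of a dilated polygon, possibly with holes and re-entrant corners. By Theorem 1, one orientation edge gives $\rho\ge c$ at every size.

Now attach to each edge an agent of degree two, forming an equilateral triangle. If one of these agents is not an orientation agent, reflecting it across its edge gives a wrong equilibrium at bounded distance from $q$. So $\rho\le C$ unless a fixed fraction of the agents have compasses. In the planar worst case, $o(n)$ additional orientation agents therefore gain at most a constant factor.

In space, the focusing can be seen directly. The radial displacement field $|x|^{-3/2}x$ does not change, to first order, the length of a short edge whose angle with the radial direction has squared cosine $2/3$. The graph $\Gamma$ draws most of its stiffness from edges near this angle. A displacement $\varepsilon$ at radius $\ell$ then produces a displacement of almost $\varepsilon\ell^{1/2}$ near the center.

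The latch makes the damage permanent. For $b=0$, the equation $\dot\zeta=-F$ from (10) has the two stable equilibria $\zeta=1$ and $\zeta\approx-0.85$. The passing disturbance carries the latch from the first well to the second.

The table shows Corollary 1 for several budgets, ignoring logarithms and the loss $\theta$.

| Orientation agents (connected) | Guaranteed radius in space |
|---|---|
| $3$ | $n^{-1/6}$ |
| $n^{1/3}$ | $n^{-1/6}$ |
| $n^{2/3}$ | $n^{-1/12}$ |
| $fn$, with $f$ small and fixed | $f^{1/4}$ |

## 5. Conclusion

For solid formations under controller (1), the two orientation agents that give local stability in the plane also give a tolerance independent of the size of the team. In space, the worst case requires a number proportional to $n$. For connected orientation graphs with a free gain, we have found the exponents of the whole trade-off.

Two questions remain open. For disconnected orientation graphs, our bounds place the exponent of $n_o/n$ between $1/6$ and $1/4$ but do not determine it in general. Also, Theorem 2 gives no bound on the required gain.

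## Appendix: proofs of several lemmas

**Proof of Lemma 1.** We use Korn's inequalities on a bounded connected Lipschitz domain:
$$\|\nabla F\|_{L^2}^2\le C\big(\|\operatorname{sym}\nabla F\|_{L^2}^2+\|F\|_{L^2}^2\big),\qquad\min_{W=-W^T}\|\nabla F-W\|_{L^2}\le C\|\operatorname{sym}\nabla F\|_{L^2}.$$
See Nitsche (1981) for the first. The second is its standard consequence by compactness.

Let $F$ be the piecewise affine interpolant of $f$. On each simplex, the sums of $|f_i|^2$, $|D_kf|^2$ and $(Rf)_k^2$ are comparable to the integrals of $|F|^2$, $|\nabla F|^2$ and $|\operatorname{sym}\nabla F|^2$. The last comparison holds because a symmetric form is determined by its values on the edge vectors of a nondegenerate simplex. Rescaling gives (S3). Hop distance is comparable to Euclidean distance, so the volume bounds and local Poincaré inequality of a Lipschitz domain give (S2). Condition (S1) is immediate.

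The difference of $f$ across an added edge is a sum of boundedly many old differences. At an added agent, (S1) bounds the new differences by the new entries of $Rf$ and the differences between its neighbors. Applying these bounds to $f$ and to $f-Wq$ preserves (S3). Hop distances change by a bounded factor, so (S2) is preserved too. ∎

**Proof of Lemma 2.** For an edge $k$ with head $j$, and for $a=1,2$,
$$D_k(\phi^af)=\phi_k^aD_kf+O(\phi_j^a|f_j|/r).\tag{12}$$
Applying (S3) to $\phi f$ and using $r\le N$ gives
$$\|\phi Df\|^2\le C\big(\|\phi Rf\|^2+r^{-2}\|\phi f\|^2\big).\tag{13}$$
Since $2(Ru)_k=e_k-|D_ku|^2$, this proves (4) for small $\delta_0$.

Put $A_k=2z_k^*z_k^{*T}+\kappa\mathbf 1_{k\in\mathcal E_o}I$. The gradient of $V_k$ with respect to $D_ku$ has the form $(A_k+B_k)D_ku$, and its Hessian has the form $A_k+B_k$. In each case $|B_k|\le C\delta_0$. For any such $B_k$, (12) and (13) give
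$$\sum_kD_k(\phi^2f)\cdot(A_k+B_k)D_kf\ge c\|\phi Df\|^2-Cr^{-2}\|\phi f\|^2.\tag{14}$$
Testing the equation with $\phi^2u$ gives (2). Testing it with $\phi^2\dot u$ and using (12) gives
$$\dot J=-K+\langle\phi g,\phi\dot u\rangle+O\big(\sqrt{XK}/r\big),$$
which implies (3).

If $g=0$, differentiate the equation in time and test with $\phi^2\dot u$. By (14),
$$\dot K+c\|\phi D\dot u\|^2\le Cr^{-2}K.$$
Let $Y=M+\epsilon\tau J+\epsilon^2\tau^2K$, with $\epsilon$ a small constant. For $\tau\le r^2$, the preceding inequalities give
$$\dot Y+c\tau^2\|\phi D\dot u\|^2\le Cr^{-2}Y.$$
Gronwall's inequality and (4) yield (5). ∎

**Proof of Lemma 3.** (i) Let $Q$ attain $\Delta$, and put $w=Q^Tp-q$. By minimality, $Dw$ is orthogonal to $D(Wq)$ for every skew matrix $W$. So (S3) gives $\Delta=\|Dw\|\le C\|Rw\|$. Since $2(Rw)_k=e_k-|D_kw|^2$, we get $\Delta\le C\|e\|+C\Delta^2$. The last term is absorbed when $\Delta$ is small.

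(ii) For $t\ge t_0$ we have $V\le C\|Du(t_0)\|^2$. By (i) and continuity, $\Delta\le C\|e\|$ for all such $t$. On an orientation edge,
$$|(Q-I)z_k^*|\le|D_ku|+\Delta\le C\sqrt V.$$
Admissibility gives $|Q-I|\le C\sqrt V$, and hence $\|Du\|_\infty\le C\sqrt V$.

By LaSalle's principle, every limit point $p$ is an equilibrium obeying these bounds. Put $y=p-Qq$ and $a^2=\sum_{\mathcal E_o}|D_ku|^2$. Then
$$\langle\nabla V^{\rm s},y\rangle=\tfrac12\sum_ke_k(e_k+|D_ky|^2)\ge\tfrac14\|e\|^2.$$
Testing $\nabla V=0$ with $Wp$ gives $\sum_{\mathcal E_o}D_ku\cdot Wz_k^*=0$ for every skew $W$. Also $D_ky=D_ku+(I-Q)z_k^*$, and the symmetric part of $I-Q$ is $\frac12(I-Q)^T(I-Q)$. Testing with $y$ therefore gives
$$0\ge\tfrac14\|e\|^2+\kappa a^2-\tfrac\kappa2|I-Q|\,a\,(a+\Delta).$$
For small $\delta_2$ this forces $e=0$ and $a=0$. So $V=0$ and $Du=0$. The centroid is constant, so the solution converges to a single translate of $q$.

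A null vector of the Hessian of $V$ at $q$ is an infinitesimal rigid motion that preserves the orientation edge vectors. By admissibility it is a translation. Thus $V$ is strongly convex modulo translations near $q$, and convergence is exponential. ∎

**Proof of Lemma 4.** Put $H(i,s)=\sum_{k\subset B(i,s)}|D_kf|^2$. By (S2), the means of $f$ over two nested balls of radii comparable to $s$ that contain $i$ differ by at most $Cs^{-1/2}H(i,Cs)^{1/2}$. Summing over dyadic $s$, from the single agent $i$ up to the whole graph, proves (i).

Let $i\in S$. Since $S$ is connected and $\operatorname{diam}S\ge2r$, it contains an agent $i_a$ at distance $a$ from $i$ for each $a=1,\dots,\lfloor r\rfloor$. The same chaining and the Cauchy–Schwarz inequality give
$$|f_S-f_{B(i,r)}|^2\le C\log(2r)\sum_{s\le4r,\ s\text{ dyadic}}s^{-1}H(i_a,Cs).$$
An edge lies in at most $Cs$ of the balls $B(i_a,Cs)$. Averaging over $a$ gives
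$$|f_S-f_{B(i,r)}|^2\le Cr^{-1}\log^2(2r)\,H(i,Cr).\tag{15}$$

Let $S'$ be a maximal $r$-separated subset of $S$. By (S2), $\|\phi\|^2\le C|S'|r^3$, and the balls $B(i,Cr)$ with $i\in S'$ have bounded overlap. Also $\phi\ge c$ on these balls. Multiplying (15) by $r^3$ and summing over $S'$ proves (ii).

For (iii), let $S'$ be a maximal $\ell$-separated subset of $S$. The balls $B(i,2\ell)$ with $i\in S'$ cover $\mathcal V$. On each, (15) with $r=2\ell$ and (S2) give $\sum|f_j|^2\le C\ell^2\log^2\ell\,H(i,C\ell)$. Sum over $S'$. ∎

**Proof of Lemma 5.** For finitely supported fields on $\mathbb Z^3$, the Sobolev and Korn inequalities for the piecewise affine interpolant give $\|f\|_\infty\le C\|Df\|\le C\|Rf\|$. In particular, $\|f\|_{-1}\le C\|f\|_1$.

*Step 1: a continuum medium.* Let $g$ be an even polynomial that is positive on $[-1,1]$. Put $r=|x|$ and $\hat x=x/r$. Define
$$\mathcal C(x)=\int_{S^2}\omega^{\otimes4}g(\omega\cdot\hat x)\,d\omega,\qquad\mathcal Af=-\operatorname{div}(2\,\mathcal C\nabla f).$$
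Let $a=\omega\cdot\hat x$. For a radial field $f=U(r)\hat x$, we have $\omega\cdot(\nabla f)\omega=a^2U'+(1-a^2)U/r$. The energy density is therefore
$$\alpha U'^2+2\beta U'U/r+\gamma U^2/r^2,$$
where $\alpha,\beta,\gamma$ are the integrals of $a^4$, $a^2(1-a^2)$ and $(1-a^2)^2$ against $g(a)\,d\omega$.

By rotational symmetry, $\mathcal A$ preserves radial fields. The equation $\partial_tf+\mathcal Af=0$ becomes
$$\partial_tU=2\alpha\Big(U''+\frac2rU'+\big(\tfrac14-\eta^2\big)\frac U{r^2}\Big),\tag{16}$$
where
$$\eta^2=\frac14-\frac{\beta-\gamma}\alpha=\frac1\alpha\int_{S^2}\big(\tfrac32a^2-1\big)^2g(a)\,d\omega .$$
Concentrating $g$ near $a^2=\frac23$ makes $0<\eta\le\min\{\eta_0,\frac1{20}\}$. Multiplying $g$ by a constant does not change $\eta$.

Put $s=-\frac12+\eta$, $\mu=(1+s)/(1-s)\in[\frac13,\frac25]$, and $f_0=r^s\hat x$. The substitution $U=r^sG$ turns (16) into the radial heat equation in dimension $2+2\eta$. Hence, away from the origin, $\mathcal Af_0=0$, and $G_Tf_0$ solves $\partial_tf+\mathcal Af=0$ for
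$$G_T=(1+t/T)^{-1-\eta}\exp\Big(-\frac{r^2}{8\alpha(t+T)}\Big).$$
When continuum fields are restricted to $\mathbb Z^3$, we set them equal to zero at the origin.

*Step 2: realization with unit gains.* Consider the even polynomial functions on $S^2$ of degree at most $\deg g+4$. Integration lies in the interior of the convex cone generated by evaluations at directions of integer vectors. Otherwise a separating hyperplane would give a nonzero, nonnegative function with nonpositive integral.

So there is an exact quadrature rule with positive weights $\lambda_l$ and finitely many such directions $\omega_l$, distinct up to sign. Because integration is an interior point, we may include all directions of base edges among them. Thus
$$\mathcal C(x)=\sum_l\lambda_lg(\omega_l\cdot\hat x)\,\omega_l^{\otimes4}.$$

Let $\beta_l$ be the sum of $|\xi|^4$ over the base vectors $\xi$ parallel to $\omega_l$, counted up to sign. Scale $g$ so that $\lambda_lg\ge\beta_l$ for all $l$. Choose an integer vector $\chi_l$ parallel to $\omega_l$, longer than all base vectors, and so long that
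$$\pi_l(x)=\frac{\lambda_lg(\omega_l\cdot\hat x)-\beta_l}{|\chi_l|^4}\in[0,1].$$
Put $\pi_l(0)=0$. Give each *chain* $x+\mathbb Z\chi_l$ an independent threshold $\tau$, uniform on $[0,1]$. Let $\Gamma$ consist of the base edges and all edges $(x,x+\chi_l)$ with $\pi_l(x)>\tau$.

Put $\mathcal Sf=Lf-\mathcal Af$. We claim that, for $s'<0$,
$$|\nabla^jf|\le r^{s'-j}\ \ (0\le j\le3)\quad\Longrightarrow\quad\mathbb E\|\mathcal Sf\|_{-1}^2\le C(s').\tag{17}$$
Taylor expansion gives $\mathbb E\,Lf-\mathcal Af=O((1+r)^{s'-3})$. This is summable, so the mean of $\mathcal Sf$ is bounded in $\|\cdot\|_{-1}$.

The fluctuation is a sum of independent, centered contributions, one from each chain. A chain with step $\chi=\chi_l$ contributes $-2\chi\,(\varphi(x)-\varphi(x-\chi))$ at its points, where
$$\varphi(x)=\big(\mathbf 1_{\pi_l(x)>\tau}-\pi_l(x)\big)\ \chi\cdot\big(f(x+\chi)-f(x)\big).$$
Along a line, $\hat x$ either moves monotonically on a half great circle or takes just two values. On a great circle, $\pi_l$ is a trigonometric polynomial of bounded degree. So the first factor of $\varphi$ has bounded total variation along the chain.

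If the line is at distance $r'$ from the origin, the second factor has supremum and total variation $O((1+r')^{s'-1})$. The contribution therefore obeys this bound in $\|\cdot\|_1$, and hence in $\|\cdot\|_{-1}$. There are $O(4^j)$ chains with $r'\le2^j$. Since $\|\cdot\|_{-1}$ is a Hilbert norm, the total variance is at most $C\sum_j4^{js'}<\infty$. This proves (17).

*Step 3: fixing the graph.* Define
$$v^c=(G_{2T}-G_T)f_0=A(t/T)f_0+\tilde v,\qquad A(\tau)=(1+\tau/2)^{-1-\eta}-(1+\tau)^{-1-\eta}.$$
The function $A$ starts at zero, rises to a single maximum $A_*$, and decreases to zero. Using $\min\{1,r^2/T\}\le(r^2/T)^{1/8}$, we obtain for $j\le3$
$$|\nabla^j\tilde v(0)|\le CT^{-1/8}r^{s+1/4-j},\qquad|\nabla^j\partial_t\tilde v|\le\frac{CT^{-1/8}}{T(1+t/T)^2}\,r^{s+1/4-j}.\tag{18}$$
Since $s+\frac14<0$, (17) gives $\mathbb E[\mathcal S\tilde v]\le CT^{-1/8}$, which is summable over powers of two. So we may fix a realization $\Gamma$ for which $[\mathcal S\tilde v]\to0$ and $\|Lf_0\|_{-1}=\|\mathcal Sf_0\|_{-1}<\infty$.

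*Step 4: choosing the square.* Complete the finitely supported fields in the norm $\|D\cdot\|$. By the Lax–Milgram theorem, this space contains a field $\psi$ with $L(f_0+\psi)=0$.

For a square with center $x_*$, put $\Theta=\frac12(1-s)|x_*|^{s-1}$. We have $\nabla f_0=r^{s-1}(I+(s-1)\hat x\hat x^T)$. Hence
$$E_\sigma(f_0)/\Theta\to2(\mu+\sigma)$$
as $x_*\to\infty$ with direction tending to that of $\xi_{-1}$.

The sum of $|x_*|^{2s-2}$ over the squares in any open cone diverges, because $2s-2>-3$. On the other hand, $\|D\psi\|<\infty$. So every open cone contains arbitrarily distant squares on which $D\psi/\Theta$ is arbitrarily small. Choose a square such that $\Phi=f_0+\psi$ satisfies, for all corners $x,x'$,
$$|E_\sigma(\Phi)/\Theta-2(\mu+\sigma)|<\tfrac1{8000},\qquad|\Phi(x)-\Phi(x')|<3\Theta.\tag{19}$$
Given $\nu$, replace $\psi$ by a finitely supported approximation, independent of $T$, that keeps (19) and satisfies $80\|L\Phi\|_{-1}\le\nu\Theta/2$.

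*Step 5: the path.* Put $b(t)=40A(t/T)/A_*$, whose total variation is at most $80$. Define
$$v=\frac{40}{A_*\Theta}\Big(\mathbf 1_{r\le T^{1/2+\eta}/2}\,v^c+A(t/T)\psi\Big).$$
For $t\le t_1$, the part of $v^c$ that is cut off is $O(e^{-cT^\eta})$ in $\|\cdot\|_1$, together with its first two time derivatives. It affects none of the estimates below. Apart from it,
$$\dot v+Lv=\frac b\Theta L\Phi+\frac{\dot b}\Theta\psi+\frac{40}{A_*\Theta}\mathcal S\tilde v .$$
In $[\cdot]$, these three terms have sizes at most $\nu/2$, $O(1/T)$ and $o(1)$. This proves (c).

On the square, (18) shows that $v-b\Phi/\Theta$ tends to zero uniformly and in total variation. So (19) gives (d) and (e).

Next, $|v^c(0)|\le Cr^s\min\{1,r^2/T\}\le CT^{s/2}$. For $j=0,1$ we also have
$$|\nabla^jv^c|\le Cr^{s-j},\qquad|\nabla^j\partial_tv^c|\le Cr^{s-j}T^{-1}(1+t/T)^{-2}.$$
Since $4(s-1)<-3$, these bounds give (a) and the second part of (b).

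Finally, $A(t_1/T)\to0$, and
$$\|Dv^c(t_1)\|^2\le C\Big(\frac T{t_1}\Big)^{2+2\eta}\sum_x(1+r)^{-3+2\eta}e^{-cr^2/t_1}\le C\Big(\frac T{t_1}\Big)^{2+2\eta}t_1^\eta=CT^{-\eta(1+\eta)}.$$
This proves the first part of (b). ∎
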